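\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{\indent\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\indent\sc Lemma}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title[Dynkin games for semi-Dirichlet forms: a short proof]{A short proof of the saddle point theorem for Dynkin games associated with semi-Dirichlet forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Dynkin game for the Hunt process of a regular lower-bounded semi-Dirichlet form, with obstacles \(g\leq h\) in the domain of the form and a discount rate exceeding its lower bound constant. We give a short proof of the theorem of Ooi and Uemura that the solution of the two-obstacle variational inequality is the value of the game, and that the entrance times of the contact sets form a saddle point, for all starting points outside a properly exceptional set. The proof uses one penalized equation and Dynkin's formula. It needs no result on optimal stopping and no reduction to separable obstacles.
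\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
In the game introduced by Dynkin \cite{D}, two players watch a Markov process, either of them may stop it, and one then pays the other an amount that depends on the state and on who stopped. For symmetric Dirichlet forms, Nagai \cite{N} solved the one-player problem by a variational inequality, and the game was treated by Zabczyk \cite{Z} and by Fukushima and Menda \cite{FM}. For semi-Dirichlet forms, the one-player result is due to Zhang \cite{Zh}. Klimsiak \cite{K} connected the two-obstacle inequality with the game through reflected backward stochastic differential equations. Ooi and Uemura \cite{OU} obtained the value and a saddle point for every regular lower-bounded semi-Dirichlet form. The purpose of this paper is to give a short and direct proof of their theorem.

We first fix the setting, which is that of \cite{O,OU}. The state space \(E\) is a locally compact separable metric space carrying a positive Radon measure \(m\) of full support. We write \((\cdot,\cdot)\) and \(\|\cdot\|\) for the inner product and norm of \(L^2:=L^2(E;m)\), and \(\wedge\) and \(\vee\) for minimum and maximum. Let \(\cE\) be a bilinear form on a dense subspace \(\cF\) of \(L^2\), and put \(\cE_\beta:=\cE+\beta(\cdot,\cdot)\). It is a lower-bounded semi-Dirichlet form if the following hold for some \(\alpha_0\geq0\) and \(K\geq 1\), and for all \(u,\phi\in\cF\).
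\begin{itemize}
\item[\((\cE.1)\)] \(\cE_{\alpha_0}(u,u)\geq0\).
\item[\((\cE.2)\)] \(|\cE(u,\phi)|\leq K\cE_{\alpha_0}(u,u)^{1/2}\cE_{\alpha_0}(\phi,\phi)^{1/2}\).
\item[\((\cE.3)\)] For \(\beta>\alpha_0\), the symmetric part of \(\cE_\beta\) makes \(\cF\) a Hilbert space.
\item[\((\cE.4)\)] For \(a\geq0\), we have \(u\wedge a\in\cF\) and \(\cE(u\wedge a,u-u\wedge a)\geq0\).
\end{itemize}
Throughout, \(\alpha>\alpha_0\) is fixed and \(\cF\) carries the norm \(\|u\|_\alpha:=\cE_\alpha(u,u)^{1/2}\). We always assume that the form is regular, that is, \(\cF\cap C_c(E)\) is dense in \(\cF\) and uniformly dense in \(C_c(E)\). Condition \((\cE.2)\) gives a constant \(K_\alpha\) with
\begin{equation}\label{eq:sector}
|\cE_\alpha(u,\phi)|\leq K_\alpha\|u\|_\alpha\|\phi\|_\alpha .
\end{equation}
For \(\beta>\alpha_0\) and \(f\in L^2\), the Lax--Milgram theorem defines \(G_\beta f\in\cF\) by \(\cE_\beta(G_\beta f,\phi)=(f,\phi)\), \(\phi\in\cF\). Taking \(\phi=G_\beta f\) shows that \(\|G_\beta f\|\leq\|f\|/(\beta-\alpha_0)\) and that \(G_\alpha:L^2\to\cF\) is bounded.

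Let \(X=(X_t,\PP_x)\) be the Hunt process properly associated with \((\cE,\cF)\); see \cite[Theorem 3.3.4]{O}. Stopping times refer to its usual augmented filtration and take values in \([0,\infty]\). Functions on \(E\) vanish at the cemetery, and \(e^{-\alpha\rho}u(X_\rho):=0\) on \(\{\rho=\infty\}\). We write
\[
R_\alpha f(x):=\EE_x\Big[\int_0^\infty e^{-\alpha t}f(X_t)\,dt\Big].
\]
The term quasi-everywhere (q.e.) means outside a set of zero capacity for the form, as defined in \cite[Chapter 2]{O}. A function is quasi-continuous if it becomes continuous after open sets of arbitrarily small capacity are removed from \(E\). An \(m\)-null set \(N\) is properly exceptional if, for \(x\notin N\), \(\PP_x\)-a.s.\ neither \(X_t\) nor \(X_{t-}\) ever lies in \(N\).

From potential theory we use only the following basic facts; see \cite[Chapters 2 and 3]{O} and also \cite{MOR}.
\begin{itemize}
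\item[(P1)] Each element of \(\cF\) has a quasi-continuous version. An inequality between quasi-continuous functions that holds \(m\)-a.e.\ holds q.e.
\item[(P2)] A countable union of sets of zero capacity is contained in a Borel properly exceptional set of zero capacity.
\item[(P3)] If \(u\in\cF\) is quasi-continuous, then \(t\mapsto u(X_t)\) is \(\PP_x\)-a.s.\ right continuous for q.e.\ \(x\).
\item[(P4)] For bounded Borel \(f\in L^2\), \(R_\alpha f\) is a quasi-continuous version of \(G_\alpha f\).
\end{itemize}
Elements of \(\cF\) are always represented by real-valued Borel quasi-continuous versions. By (P1) and (P2), the choice of versions affects only the exceptional sets below.

We now state the results. The first approximates the solution of the variational inequality by resolvents, with all the errors controlled by a single element of \(\cF\). Its existence and uniqueness assertion is classical, and is reproved along the way.

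\begin{theorem}\label{thm:approx}
Let \(g\in\cF\), and let either \(h\in\cF\) with \(g\leq h\) \(m\)-a.e., or \(h\equiv+\infty\). Put \(\cK:=\{u\in\cF: g\leq u\leq h\ m\text{-a.e.}\}\). There is a unique \(v\in\cK\) such that
\begin{equation}\label{eq:VI}
\cE_\alpha(v,u-v)\geq0\quad\text{for all }u\in\cK .
\end{equation}
Moreover, there are a non-negative \(w\in\cF\) and Borel functions \(f_n\in L^2\), \(n\geq1\), such that, outside a set of zero capacity,
\begin{gather}
R_\alpha|f_n|<\infty,\qquad |R_\alpha f_n-v|\leq w/n,\label{eq:error}\\
f_n\geq0\ \text{ on }\{h-v>w/n\},\qquad f_n\leq0\ \text{ on }\{v-g>w/n\}.\label{eq:sign}
\end{gather}
\end{theorem}

For \(g,h\in\cF\) and stopping times \(\tau,\sigma\), the expected payoff of the game is
\[
J_x(\tau,\sigma):=\EE_x\big[e^{-\alpha\tau}h(X_\tau){\bf 1}_{\{\tau\leq\sigma\}}+e^{-\alpha\sigma}g(X_\sigma){\bf 1}_{\{\tau>\sigma\}}\big].
\]
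The second result is the main theorem of \cite{OU}.

\begin{theorem}[{\cite[Theorem 1.2]{OU}}]\label{thm:main}
Let \(g,h\in\cF\) with \(g\leq h\) \(m\)-a.e. Then \eqref{eq:VI} has a unique solution \(v\in\cK\), and there is a properly exceptional set \(N\) such that, for every \(x\in E\setminus N\),
\begin{equation}\label{eq:value}
v(x)=\sup_\sigma\inf_\tau J_x(\tau,\sigma)=\inf_\tau\sup_\sigma J_x(\tau,\sigma).
\end{equation}
Moreover, the stopping times
\[
\hat\tau:=\inf\{t\geq0:v(X_t)=h(X_t)\},\qquad \hat\sigma:=\inf\{t\geq0:v(X_t)=g(X_t)\}
\]
form a saddle point: for \(x\in E\setminus N\) and all stopping times \(\tau,\sigma\),
\begin{equation}\label{eq:saddle}
J_x(\hat\tau,\sigma)\leq J_x(\hat\tau,\hat\sigma)=v(x)\leq J_x(\tau,\hat\sigma).
\end{equation}
\end{theorem}

The proof in \cite{OU} follows \cite{Z,FM} and starts from Zhang's optimal stopping theorem. It first iterates a coupled pair of one-obstacle problems under the separability condition, which asks for a difference of two \(\alpha\)-potentials between \(g\) and \(h\). It then approximates general obstacles by separable ones. Both limits are taken by means of the Banach--Saks theorem, and a further limit, based on quasi-uniform convergence, uniform integrability and quasi-left continuity, gives the saddle point.

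The work closest to ours in method is \cite[Sections 5 and 6.3]{K}. It also penalizes both obstacles, and it identifies the limit through an existence, uniqueness and approximation theory for reflected backward equations whose solutions need not be semimartingales. That theory covers nonlinear and non-Markovian problems which we do not consider.

Our proof needs neither of these constructions. Since one function \(w\) serves for all \(n\), the entrance times of the sets \(\{h-v\leq w/n\}\) increase, and \(f_n(X_t)\geq0\) before the \(n\)-th of them. Dynkin's formula then gives \eqref{eq:saddle} directly, and \eqref{eq:value} follows. The integrability and continuity needed to pass to the limit come from Theorem \ref{thm:approx} itself, applied to the pairs of obstacles \((|u|,+\infty)\) and \((u,u)\).

The contribution is this arrangement; the individual devices are known. Penalization of variational inequalities and its use in stopping problems are classical \cite{BF,BL}. For games without a separation condition the penalty method goes back to Stettner; see \cite{S} and the account in \cite{K}. Approaching the contact set through times of near contact is standard \cite{LM,FM,EP}, as is continuity in expectation along stopping times \cite{KQC}. Errors are bounded by solutions of one-obstacle problems in \cite{Z,OU}, and Lemma \ref{lem:dom} is the usual subsequence argument for Banach lattices.

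Section \ref{sec:approx} contains the proof of Theorem \ref{thm:approx}, and Section \ref{sec:main} that of Theorem \ref{thm:main}. Two examples are given in Section \ref{sec:examples}.

\section{Proof of Theorem 1.1}\label{sec:approx}
We begin with a lemma that turns convergence in \(\cF\) into a pointwise bound.

\begin{lemma}\label{lem:dom}
If \(u_k\to u\) in \(\cF\), there are a subsequence \(\{u_{k_n}\}_n\) and a non-negative \(w\in\cF\) such that \(|u_{k_n}-u|\leq w/n\) q.e.\ for every \(n\).
\end{lemma}
\begin{proof}
Let \(\phi\in\cF\). Condition \((\cE.4)\) with \(a=0\), applied to \(\pm\phi\), gives \(\phi^\pm\in\cF\), \(\cE(\phi^-,\phi^+)\leq0\) and \(\cE(\phi^+,\phi^-)\leq0\). Hence \(\|\,|\phi|\,\|_\alpha\leq\|\phi\|_\alpha\). Choose \(k_n\) with \(\|u_{k_n}-u\|_\alpha\leq2^{-n}\). Then \(w:=\sum_n n|u_{k_n}-u|\) converges in \(\cF\). The required inequalities hold \(m\)-a.e., and so q.e.\ by (P1).
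\end{proof}

In particular, (P4) extends to unbounded functions: for every Borel \(f\in L^2\),
\begin{equation}\label{eq:RG}
R_\alpha|f|<\infty\quad\text{and}\quad R_\alpha f=G_\alpha f\qquad\text{q.e.}
\end{equation}
Indeed, we may assume \(f\geq0\). Then \(R_\alpha(f\wedge k)\) increases to \(R_\alpha f\), while \(G_\alpha(f\wedge k)\) converges to \(G_\alpha f\) in \(\cF\), and hence q.e.\ along a subsequence.

\begin{proof}[Proof of Theorem \ref{thm:approx}]
If \(v\) and \(v'\) are solutions, adding their inequalities, each tested with the other solution, gives \(\|v-v'\|_\alpha^2\leq0\). This proves uniqueness.

Put \(\pi u:=(u\vee g)\wedge h\) for \(u\in L^2\). For \(k\geq1\), the map \(u\mapsto kG_{\alpha+k}\pi u\) is a contraction of \(L^2\) with constant \(k/(k+\alpha-\alpha_0)<1\). Its fixed point \(u_k\) belongs to \(\cF\) and satisfies
\begin{equation}\label{eq:pen}
\cE_\alpha(u_k,\phi)=k(\pi u_k-u_k,\phi)\quad\text{for all }\phi\in\cF.
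\end{equation}
Let \(u\in\cK\). Then \((\pi u_k-u_k)(u-\pi u_k)\geq0\) \(m\)-a.e., because both factors are non-negative where \(u_k<g\), both are non-positive where \(u_k>h\), and the first vanishes elsewhere. So \eqref{eq:pen} yields
\begin{equation}\label{eq:energy}
\cE_\alpha(u_k,u-u_k)\geq k\|\pi u_k-u_k\|^2\geq0\quad\text{for all }u\in\cK.
\end{equation}

Taking \(u=g\) and using \eqref{eq:sector}, we get
\[
\|u_k\|_\alpha^2+k\|\pi u_k-u_k\|^2\leq K_\alpha\|u_k\|_\alpha\|g\|_\alpha .
\]
Thus \(\{u_k\}\) is bounded in \(\cF\) and \(\|\pi u_k-u_k\|\to0\). From now on let \(k\) run through a subsequence along which \(u_k\) converges weakly in \(\cF\), and call the limit \(v\). Then \(\pi u_k\to v\) weakly in \(L^2\). Since \(g\leq\pi u_k\leq h\) \(m\)-a.e., we have \(v\in\cK\). Now \eqref{eq:energy} with \(u=v\) gives
\[
\|v-u_k\|_\alpha^2=\cE_\alpha(v,v-u_k)-\cE_\alpha(u_k,v-u_k)\leq\cE_\alpha(v,v-u_k)\longrightarrow0 .
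\]
So \(u_k\to v\) in \(\cF\), and \eqref{eq:VI} follows from \eqref{eq:energy}.

Take \(k_n\) and \(w\) from Lemma \ref{lem:dom}, so that \(|u_{k_n}-v|\leq w/n\) q.e., and define pointwise \(f_n:=k_n(\pi u_{k_n}-u_{k_n})\). By \eqref{eq:pen}, \(u_{k_n}=G_\alpha f_n\), so \eqref{eq:RG} gives \eqref{eq:error}. Quasi-everywhere on \(\{h-v>w/n\}\) we have \(u_{k_n}<h\), and hence \(f_n\geq0\). Quasi-everywhere on \(\{v-g>w/n\}\) we have \(u_{k_n}>g\), and hence \(f_n\leq0\). This is \eqref{eq:sign}.
\end{proof}

\section{Proof of Theorem 1.2}\label{sec:main}
We first derive two properties of stopped expectations from Theorem \ref{thm:approx}, and then verify the saddle point inequalities. By (P2), countably many relations that hold q.e.\ hold simultaneously outside one properly exceptional set \(N\). For \(x\notin N\), they may then be used along the whole path, \(\PP_x\)-a.s.

\subsection{Expectations at stopping times}
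For a stopping time \(\rho\), put
\[
H_\rho u(x):=\EE_x[e^{-\alpha\rho}u(X_\rho)],\qquad Su(x):=\sup_\rho H_\rho|u|(x),
\]
where the supremum is over all stopping times. If \(R_\alpha|f|(x)<\infty\), the strong Markov property gives Dynkin's formula
\begin{equation}\label{eq:dynkin}
H_\rho R_\alpha f(x)=R_\alpha f(x)-\EE_x\Big[\int_0^\rho e^{-\alpha t}f(X_t)\,dt\Big].
\end{equation}

\begin{lemma}\label{lem:stop}
For each \(u\in\cF\), the following hold for all \(x\) outside a set of zero capacity depending only on \(u\).
\begin{enumerate}
\item \(Su(x)<\infty\).
\item If stopping times \(\rho_j\) increase to \(\rho\) \(\PP_x\)-a.s., then \(H_{\rho_j}u(x)\to H_\rho u(x)\).
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Apply Theorem \ref{thm:approx} to the obstacles \((|u|,+\infty)\). Outside a properly exceptional set, \(f_n\geq0\) and \(0\leq R_\alpha f_n\to v\geq|u|\). For \(x\) outside this set and every \(\rho\), Fatou's lemma and \eqref{eq:dynkin} give
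\[
H_\rho|u|(x)\leq\liminf_n H_\rho R_\alpha f_n(x)\leq\lim_n R_\alpha f_n(x)=v(x)<\infty .
\]

(2) Apply Theorem \ref{thm:approx} to the obstacles \((u,u)\), for which \(v=u\). By \eqref{eq:error}, and by (1) for \(u\) and \(w\), we have for q.e.\ \(x\)
\[
\sup_\rho|H_\rho u(x)-H_\rho R_\alpha f_n(x)|\leq Sw(x)/n\longrightarrow0 .
\]
For fixed \(n\), \eqref{eq:dynkin} and dominated convergence give \(H_{\rho_j}R_\alpha f_n(x)\to H_\rho R_\alpha f_n(x)\). This convergence passes to the uniform limit.
\end{proof}

\subsection{The saddle point}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Take \(v\), \(w\) and \(f_n\) from Theorem \ref{thm:approx} for the obstacles \((g,h)\). Choose a properly exceptional set \(N\) outside which we have \(g\leq v\leq h\), \eqref{eq:error}, \eqref{eq:sign}, and the conclusions of (P3) and Lemma \ref{lem:stop} for each of \(g,h,v,w\). Fix \(x\in E\setminus N\). All the expectations below, including \(J_x(\tau,\sigma)\), are finite by Lemma \ref{lem:stop}(1).

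The stopping times
\[
\tau_n:=\inf\{t\geq0:(h-v)(X_t)\leq w(X_t)/n\}
\]
increase to a stopping time \(\tau_\infty\leq\hat\tau\). By right continuity, \((h-v)(X_{\tau_n})\leq w(X_{\tau_n})/n\) a.s.\ on \(\{\tau_n<\infty\}\). So Lemma \ref{lem:stop} gives
\[
H_{\tau_\infty}(h-v)(x)=\lim_nH_{\tau_n}(h-v)(x)\leq\lim_n Sw(x)/n=0 .
\]
Since \(h-v\geq0\) outside \(N\), it follows that \(v(X_{\tau_\infty})=h(X_{\tau_\infty})\) a.s.\ on \(\{\tau_\infty<\infty\}\). Hence, \(\PP_x\)-a.s.,
\begin{equation}\label{eq:contact}
\tau_n\uparrow\hat\tau,\qquad\text{and}\qquad v(X_{\hat\tau})=h(X_{\hat\tau})\ \text{ on }\{\hat\tau<\infty\}.
\end{equation}

Let \(\sigma\) be any stopping time. By \eqref{eq:sign}, \(f_n(X_t)\geq0\) for \(t<\tau_n\), so \eqref{eq:dynkin} gives \(H_{\tau_n\wedge\sigma}R_\alpha f_n(x)\leq R_\alpha f_n(x)\). Using \eqref{eq:error} on both sides, we obtain
\[
H_{\tau_n\wedge\sigma}v(x)\leq v(x)+2Sw(x)/n .
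\]
By \eqref{eq:contact} and Lemma \ref{lem:stop}(2), the left-hand side converges to \(H_{\hat\tau\wedge\sigma}v(x)\). Together with \(g\leq v\) and the second part of \eqref{eq:contact}, this yields
\begin{equation}\label{eq:upper}
J_x(\hat\tau,\sigma)\leq H_{\hat\tau\wedge\sigma}v(x)\leq v(x).
\end{equation}

Replacing \((g,h,v,f_n)\) by \((-h,-g,-v,-f_n)\) preserves \eqref{eq:error} and \eqref{eq:sign}, and turns \(\hat\tau\) into \(\hat\sigma\). The same argument therefore shows that, for every stopping time \(\tau\),
\begin{equation}\label{eq:lower}
v(X_{\hat\sigma})=g(X_{\hat\sigma})\ \text{ a.s.\ on }\{\hat\sigma<\infty\},\qquad v(x)\leq H_{\tau\wedge\hat\sigma}v(x).
\end{equation}
As \(v\leq h\), this gives \(v(x)\leq J_x(\tau,\hat\sigma)\). Combining it with \eqref{eq:upper}, and taking \(\tau=\hat\tau\) and \(\sigma=\hat\sigma\) for the equality, we get \eqref{eq:saddle}. Finally, \eqref{eq:saddle} implies
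\[
\inf_\tau\sup_\sigma J_x(\tau,\sigma)\leq v(x)\leq\sup_\sigma\inf_\tau J_x(\tau,\sigma),
\]
and \(\sup\inf\leq\inf\sup\) always holds. This proves \eqref{eq:value}.
\end{proof}

\section{Examples}\label{sec:examples}
\subsection{Optimal stopping}
The representation theorem of Nagai \cite{N} and Zhang \cite{Zh}, which is an input in \cite{OU}, comes out of the same argument. Let \(g\in\cF\), \(h\equiv+\infty\), and let \(v\) solve \eqref{eq:VI}. Then \(f_n\geq0\) q.e., so \eqref{eq:dynkin}, \eqref{eq:error} and Lemma \ref{lem:stop}(1) give \(H_\sigma g(x)\leq H_\sigma v(x)\leq v(x)\) for q.e.\ \(x\) and all \(\sigma\). The proof of \eqref{eq:lower} does not involve \(h\), and with \(\tau=\infty\) it gives \(v(x)\leq H_{\hat\sigma}g(x)\). Hence, outside a properly exceptional set,
\[
v(x)=\sup_\sigma\EE_x[e^{-\alpha\sigma}g(X_\sigma)]=\EE_x[e^{-\alpha\hat\sigma}g(X_{\hat\sigma})].
\]

\subsection{Brownian motion with drift}
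The separability condition can fail for very simple obstacles. For \(b\in\mathbb{R}\), let \(\cF=H^1(\mathbb{R})\) and
\[
\cE(u,\phi):=\frac12\int_{\mathbb{R}}u'\phi'\,dx-b\int_{\mathbb{R}}u'\phi\,dx .
\]
This is a regular lower-bounded semi-Dirichlet form on \(L^2(\mathbb{R};dx)\), with any \(\alpha_0>0\), and \(X\) is Brownian motion with drift \(b\). Take \(g(x):=|x|^{2/3}e^{-x^2}\) and \(h:=2g\). Both belong to \(\cF\).

An \(\alpha\)-potential is a function \(p\in\cF\) for which \(\alpha p-\frac12p''-bp'\) is a positive Radon measure. Its derivative is then locally of bounded variation, so \(p\) is locally Lipschitz. No function between \(g\) and \(h\) is Lipschitz near \(0\), so no difference of \(\alpha\)-potentials lies between them. The method of \cite{Z,OU} reaches this pair only by approximating the obstacles, whereas the proof in Section \ref{sec:main} applies to it as it stands.

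\end{document}
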